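# Wasserstein Distributionally Robust Nash Equilibria Beyond Monotonicity: A Threshold Set by the Dimension of the Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Wasserstein-penalized games require penalties so large that a dimensionless gain $\theta$ is below one. We ask how many equilibria smaller penalties can create, and whether one can still be found. The answer depends on the dimension $m$ of a single agent's uncertainty. For $\theta<\sqrt{1+1/m}$, the number of distinguishable equilibria and the number of oracle calls needed to approximate one are polynomial in the inverse relative accuracy. Neither bound depends on the number of agents $N$. Above this value, the number of well-separated equilibria can be exponential in $N$. For $m\ge3$ and $\theta>\sqrt{1+1/(m-2)}$, every algorithm needs exponentially many calls in the worst case.

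*Keywords:* Distributionally robust games, Wasserstein penalties, nonmonotone variational inequalities, oracle complexity, Jung's theorem

## 1. Introduction

### 1.1 Motivation

Wang et al. (2025) introduced a game in which each agent guards against shifts of its own data distribution through a Wasserstein penalty of its choice. Their model extends the single-agent formulation of Sinha et al. (2017). A smaller penalty means greater risk aversion. They assume that the game is strongly monotone for every fixed value of the uncertainty, and show that it remains so when the penalties are large enough. The distributionally robust Nash equilibrium (DRNE) is then unique, and projected gradient play approaches it.

Agents who choose their own penalties have no reason to respect this joint condition. This leads to our question: *once the penalties fall below the monotonicity threshold, how many equilibria can risk aversion create, and can one of them still be computed in a large population?*

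Earlier work shows that monotonicity can be lost. Wang et al. (2024) give an example in which CVaR risk aversion turns a unique equilibrium into a continuum. Pantazis et al. (2023, 2024) meet nonmonotone mappings in games with heterogeneous Wasserstein balls and treat them numerically. The guarantees of Alizadeh et al. (2025) rest on monotonicity, as does the uniqueness and convergence certificate of Velasevic et al. (2026) for the related strategically robust games.

General fixed-point theory suggests that nothing survives beyond the threshold. For any Lipschitz constant above one, fixed points need exponentially many queries in the dimension (Hirsch et al., 1989). Diakonikolas (2025) reaches arbitrary accuracy in a dimension-free number of steps for gradually expansive maps, whose expansion vanishes with the residual. That class excludes the linearly repelling fixed points that occur in our games.

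Penalized games have further structure. Risk aversion acts through each agent's private worst-case scenario, which lies in $\mathbb R^m$. Many points in $\mathbb R^m$ cannot all be at the largest permitted distance from one another. The map that defines the equilibria may therefore expand a pair of points while shrinking every large configuration on average.

### 1.2 Main contributions

Let $\theta$ be the gain defined in (2) below. It is inversely proportional to a common scaling of the penalties, and the condition of Wang et al. (2025) implies $\theta<1$. Let $D$ bound the diameter of the joint decision set, and put

$$\theta_m=\sqrt{1+\frac1m},\qquad \bar\theta_1=2,\quad \bar\theta_2=\sqrt2,\quad \bar\theta_m=\theta_{m-2}\ \ (m\ge3).$$

1. **Exact threshold for the number of equilibria:** If $\theta<\theta_m$, at most $(2D/r)^\alpha$ DRNE have mutual distances at least $r$, where $\alpha$ depends only on $\theta/\theta_m$ (Theorem 7). For any bound on the gain above $\theta_m$, there can be $e^{\Omega(N)}$ DRNE with mutual distances at least $D/2$ (Theorem 11).

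2. **Equilibrium seeking without monotonicity:** If $\theta<\theta_m$, an $\varepsilon$-DRNE can be found by approximately solving $O((D/\varepsilon)^{\alpha+1})$ strongly monotone games (Theorem 8). This count is independent of the number of agents, the decision dimension and the sample sizes. Gradient play can cycle in the same range (Remark 10).

3. **A nearly matching lower bound:** For any bound on the gain above $\bar\theta_m$, every randomized algorithm needs $e^{\Omega(N)}$ queries at a constant relative accuracy (Theorem 14). Tractability therefore ends at $\theta=1+\frac1{2m}+O(m^{-2})$.

We do not determine the complexity between $\theta_m$ and $\bar\theta_m$. Our algorithm also has very large constants, so it settles a complexity question and is not a practical method.

Several ideas are borrowed. Lemma 6 combines the averaging argument of Plotkin (1960) with the theorem of Jung (1901); see Lim and McCann (2021) for the variance form of the latter. The lemma is a finite analogue of the condensing property of Darbo (1955), and Ramsey's theorem is an established tool in that theory (Ayerbe Toledano et al., 1997). The algorithm uses a homotopy in the manner of Eaves (1972), and Maurey's sampling argument, which Barman (2015) applied to games.

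The lower bound hides a path with forward and backward lanes as in Hirsch et al. (1989), and runs it through codewords as in Rubinstein (2016). It also uses the bucket-maximum embedding of Silwal et al. (2025) and the random-chain argument of Carmon et al. (2020).

## 2. Problem Formulation

Agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^n$, and $X=\prod_iX_i$. Its cost $f_i(x,\xi_i)$ depends on an uncertainty $\xi_i\in\Xi_i\subseteq\mathbb R^m$. It holds finitely many samples, with empirical distribution $\hat{\mathbb P}_i$, and selects a penalty $\lambda_i>0$. Norms are Euclidean. With the squared distance as transport cost, the Lagrangian game of Wang et al. (2025) is

$$\forall i\in\mathcal N:\quad \min_{x_i\in X_i}H_i(x),\qquad H_i(x)=\mathbb E_{\hat\xi_i\sim\hat{\mathbb P}_i}\Big[\max_{\xi_i\in\Xi_i}\big\{f_i(x,\xi_i)-\lambda_i\|\xi_i-\hat\xi_i\|^2\big\}\Big].\tag{1}$$

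A DRNE is a Nash equilibrium of (1). We use their assumptions, and state explicitly the convexity of $\Xi_i$ and the boundedness of $X$.

**Assumption 1.** For each $i\in\mathcal N$:

a) $X_i$ and $\Xi_i$ are nonempty, closed and convex, and $X$ has diameter at most $D$.

b) $f_i$ is continuously differentiable, and concave in $\xi_i$.

c) $\nabla_{\xi_i}f_i$ is $L_{\xi_i}$-Lipschitz in $x$, and $\nabla_{x_i}f_i$ is $L_{x_i}$-Lipschitz in $\xi_i$.

d) $G(x,\xi)=\operatorname{col}((\nabla_{x_i}f_i(x,\xi_i))_{i\in\mathcal N})$ is $\mu$-strongly monotone in $x$ for every $\xi$, with $\mu>0$. $\square$

Let $M_i(x,\hat\xi_i)$ be the unique inner maximizer in (1), and define

$$G_y(x)=\operatorname{col}\Big(\big(\mathbb E_{\hat\xi_i\sim\hat{\mathbb P}_i}[\nabla_{x_i}f_i(x,M_i(y,\hat\xi_i))]\big)_{i\in\mathcal N}\Big).$$

**Lemma 2** (Wang et al., 2025, Lemma 8 and Proposition 9). Under Assumption 1, $M_i(\cdot,\hat\xi_i)$ is $L_{\xi_i}/(2\lambda_i)$-Lipschitz, and the pseudo-gradient of (1) is $F(x)=G_x(x)$. The DRNE are the solutions of VI$(F,X)$, that is, the points $x\in X$ with $\langle F(x),u-x\rangle\ge0$ for all $u\in X$. $\square$

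The *gain* of the game is

$$\theta=\frac1\mu\bigg(\sum_{i=1}^N\Big(\frac{L_{x_i}L_{\xi_i}}{2\lambda_i}\Big)^2\bigg)^{1/2}.\tag{2}$$

Proposition 12 of Wang et al. (2025) requires $\mu>\sqrt N\max_iL_{x_i}L_{\xi_i}/(2\lambda_i)$. This implies $\theta<1$. The two conditions coincide when all agents have the same constants, as they do in all our examples.

The mapping $G_y$ is an average of mappings $G(\cdot,\xi)$, so it is continuous and $\mu$-strongly monotone. Hence VI$(G_y,X)$ has a unique solution $\Phi(y)$ (Facchinei and Pang, 2003). This is the Nash equilibrium obtained when every agent freezes its worst-case distribution at $y$. By Lemma 2, the DRNE are exactly the fixed points of $\Phi:X\to X$.

**Definition 3.** A point $x\in X$ is an $\varepsilon$-DRNE if $\|x-\Phi(x)\|\le\varepsilon$. $\square$

The next assumption is used only to count gradient steps and in the remark that follows it.

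**Assumption 4.** $G(\cdot,\xi)$ is $L$-Lipschitz for every $\xi$. $\square$

**Remark 5.** At an $\varepsilon$-DRNE $y$, the agents' gains from unilateral deviation sum to at most $(\|F(y)\|+LD)\varepsilon$. Indeed, $H_i$ is convex in $x_i$, so the sum is at most $\max_{u\in X}\langle F(y),y-u\rangle$. With $x=\Phi(y)$,

$$\langle F(y),y-u\rangle=\langle F(y),y-x\rangle+\langle G_y(y)-G_y(x),x-u\rangle+\langle G_y(x),x-u\rangle,$$

and the last term is nonpositive.

## 3. Distributionally Robust Nash Equilibrium Seeking Without Monotonicity

### 3.1 Size of the Equilibrium Set

We use two classical results.

- *Jung's theorem* (Jung, 1901). A subset of $\mathbb R^m$ with diameter at most $\Delta$ lies in a ball of radius $\Delta/(\sqrt2\,\theta_m)$.
- *Ramsey's theorem* (see Graham et al., 1990). If the pairs of a set with at least $c^{ck}$ elements receive $c\ge2$ colours, then some $k$ elements have all their pairs in one colour.

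For a tuple $\mathbf y=(y^1,\dots,y^k)$ with $k\ge2$, define the *spread*

$$\sigma(\mathbf y)=\bigg(\frac1{k(k-1)}\sum_{a\ne b}\|y^a-y^b\|^2\bigg)^{1/2}.$$

The spread is a seminorm. It changes by at most $2\epsilon$ when each point moves by at most $\epsilon$. Maps act on tuples entry by entry.

**Lemma 6.** Under Assumption 1, $\Phi$ is $\theta$-Lipschitz, and every $\mathbf y\in X^k$ satisfies

$$\sigma(\Phi(\mathbf y))\le\frac{\theta}{\theta_m}\sqrt{\frac k{k-1}}\ \operatorname{diam}\mathbf y.\qquad\square$$

*Proof:* Let $x=\Phi(y)$ and $x'=\Phi(y')$. Strong monotonicity and the two variational inequalities give

$$\mu\|x-x'\|^2\le\langle G_y(x)-G_y(x'),x-x'\rangle\le\langle G_{y'}(x')-G_y(x'),x-x'\rangle.$$

By Assumption 1c) and Jensen's inequality,

$$\mu^2\|\Phi(y)-\Phi(y')\|^2\le\sum_iL_{x_i}^2\,\mathbb E\|M_i(y,\hat\xi_i)-M_i(y',\hat\xi_i)\|^2.\tag{3}$$

Lemma 2 now gives the Lipschitz bound.

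Next fix $i$ and $\hat\xi_i$. The points $u^a=M_i(y^a,\hat\xi_i)$ lie in $\mathbb R^m$ and have diameter at most $\Delta_i=L_{\xi_i}\operatorname{diam}\mathbf y/(2\lambda_i)$. If $o$ is the centre of the ball in Jung's theorem, then

$$\sum_{a,b}\|u^a-u^b\|^2\le2k\sum_a\|u^a-o\|^2\le k^2\Delta_i^2/\theta_m^2.$$

Sum (3) over the pairs $(y^a,y^b)$ and insert this bound. $\blacksquare$

For the rest of this section, let $\theta\le q\theta_m$ with $q\in[1/2,1)$. In particular, $\theta<\sqrt2$. Set

$$\beta=q^{-1/4},\quad k=\Big\lceil\frac1{1-\beta^{-2}}\Big\rceil,\quad \tau=\frac{1-\beta^{-1}}4,\quad c=\lfloor\log_\beta4\rfloor+1,\quad \alpha=ck\log_2c.$$

Then $\alpha=O\big((1-q)^{-2}\log\frac2{1-q}\big)$, and Lemma 6 and the choice of $\tau$ give

$$\sigma(\Phi(\mathbf y))\le\beta^{-3}\operatorname{diam}\mathbf y\quad(\mathbf y\in X^k),\qquad\quad \beta^{-1}+2\tau<1.\tag{4}$$

A set is *$r$-separated* if its distinct points are at distance at least $r$.

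**Theorem 7.** Let Assumption 1 hold, let $\theta\le q\theta_m$, and let $0<r\le D$. Every $r$-separated set of $\tau r$-DRNE has at most $(2D/r)^\alpha$ elements. $\square$

*Proof:* Let $A$ be such a set, and let $r'\ge r$. We first show that a subset of $A$ whose distances all lie in $[r',4r']$ has fewer than $2^\alpha=c^{ck}$ points.

Suppose otherwise, and colour each pair $\{x,x'\}$ by $\lfloor\log_\beta(\|x-x'\|/r')\rfloor$. Ramsey's theorem gives a $k$-tuple $\mathbf x$ whose distances lie in $[\varrho,\beta\varrho]$ for some $\varrho\ge r$. By (4),

$$\varrho\le\sigma(\mathbf x)\le\sigma(\Phi(\mathbf x))+2\tau r\le(\beta^{-2}+2\tau)\varrho<\varrho,$$

which is impossible.

Now let $A_0=A$, and let $A_{j+1}$ be a maximal $2^{j+1}r$-separated subset of $A_j$. Assign each point of $A_j$ to a point of $A_{j+1}$ at distance less than $2^{j+1}r$. Points with the same assignment have distances in $[2^jr,2^{j+2}r]$, so $|A_j|\le2^\alpha|A_{j+1}|$. For $j=\lfloor\log_2(D/r)\rfloor+1$ we have $2^jr>D$ and hence $|A_j|\le1$. The bound follows. $\blacksquare$

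### 3.2 Complexity Guarantees

A small equilibrium set need not be easy to find. However, (4) also holds along a homotopy from a constant map to $\Phi$, and this allows us to explore the homotopy exhaustively.

Fix $x^0\in X$ and $0<\varepsilon\le D$. Let $J=\lceil11D/\varepsilon\rceil$ and $h=D/J$. Let $\tilde\Phi:X\to X$ approximate $\Phi$ with error at most $\tau h$; it need not be continuous. For $s\in[0,J]$, put

$$\Phi_s=(1-s/J)x^0+(s/J)\Phi,\qquad \tilde\Phi_s=(1-s/J)x^0+(s/J)\tilde\Phi.$$

Each $\Phi_s$ satisfies (4). We call $s$ the *level* of a pair $p=(x,s)$, and measure distances between pairs by

$$\rho(p,p')=\max\{\|x-x'\|/h,\ |s-s'|\}.$$

The algorithm keeps a finite set $Q\subset X\times\{0,\dots,J\}$ of *nodes*. A pair $p=(x,j)$ with $j\in\{0,\dots,J\}$ is a *candidate* if there are nodes $p^l=(x^l,j^l)$, $l=1,\dots,100$, such that

$$x=\frac1{100}\sum_{l=1}^{100}\tilde\Phi_j(x^l),\qquad \rho(p,p^l)\le4\ \text{ for all } l.\tag{5}$$

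These nodes, which may repeat, are its *parents*.

**Algorithm 1: DRNE seeking by continuation**

1. **Input:** $x^0$, $D$, $q$, $\varepsilon$.
2. Set $Q=\{(x^0,0)\}$ and evaluate $\tilde\Phi(x^0)$.
3. **While** some candidate $p=(x,j)$ has $\rho(p,Q)\ge1$, add $p$ to $Q$ and evaluate $\tilde\Phi(x)$.
4. **Output:** the decision $x$ of a node that minimizes $\|x-\tilde\Phi(x)\|$.

**Theorem 8.** Let Assumption 1 hold and let $\theta\le q\theta_m$. Algorithm 1 returns an $\varepsilon$-DRNE after

$$|Q|\le C(q)\,(D/\varepsilon)^{\alpha+1}$$

evaluations of $\tilde\Phi$ and at most $C(q)|Q|^2nN$ further arithmetic operations. The constant $C(q)$ depends only on $q$. Under Assumption 4, each evaluation requires one inner maximization per sample and $\lceil2(L/\mu)^2\ln(J/\tau)\rceil$ projected pseudo-gradient steps. $\square$

*Proof:* The nodes are $1$-separated in a compact metric space, so the loop ends. Let $Q$ be the final set.

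*Step 1: accuracy.* For $p=(x,s)\in X\times[0,J]$, write $\Delta(p)=\rho(p,Q)$. Give weight $(3-\rho(p,p'))_+$ to $\tilde\Phi_s(x')$ for each node $p'=(x',j')$, and weight $(\Delta(p)-2)_+$ to $x^0$. The total weight is positive, so the weighted average $Z(p)\in X$ is continuous in $p$. By Brouwer's theorem, the map

$$p\mapsto\big(Z(p),\ \operatorname{proj}_{[0,J]}(s+2-\Delta(p))\big)$$

has a fixed point $p=(x,s)$.

If $s=0$, then $x=x^0$ and $\Delta(p)=0$, and the level is not fixed. Hence $s>0$, which forces $\Delta(p)\le2$. Thus $x$ is a convex combination of points $\tilde\Phi_s(x')$ with $\rho(p,p')<3$. Each of these points is within $3\theta h+\tau h\le5h$ of $\Phi_s(x)$.

Draw $100$ of these points independently, with the convex weights as probabilities. Their average has mean squared distance at most $25h^2/100$ from $x$, so some outcome is within $h/2$ of $x$. Replacing $s$ by a nearest integer moves this average by at most $D/(2J)=h/2$. We obtain a pair $\bar p$ with $\rho(p,\bar p)\le1$, and it satisfies (5).

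Since the loop has ended, $\rho(\bar p,Q)<1$. Hence $\Delta(p)<2$, which forces $s=J$. Therefore $\|x-\Phi(x)\|\le5h$. Some node has its decision within $2h$ of $x$, and its residual is at most $5h+2(1+\theta)h\le10h$. The output has residual at most $10h+2\tau h\le\varepsilon$.

*Step 2: a local count.* Put $r=6h/\tau$. Let $A$ be a set of nodes on one level whose decisions have diameter at most $2r$. We claim that $|A|\le C_0$, where $C_0$ depends only on $q$.

Fix the parents of each node when it is added. Let $(x^0,0)$ be its own parent $100$ times, which is consistent with (5). For a node $p$ and a word $\nu$ over $\{1,\dots,100\}$, define $p^\nu=(x^\nu,j^\nu)$ as follows: $p^\emptyset=p$, and $p^{\nu l}$ is the $l$-th parent of $p^\nu$. Then $\rho(p,p^\nu)\le4|\nu|$.

Choose an integer $\ell\ge1$ such that $1+8t<\beta^t$ for all $t\ge\ell$. Sort $A$ into classes according to the levels $(j^\nu)_{|\nu|<\ell}$. Each of these levels is within $4\ell$ of the common level of $A$, so the number of classes is bounded in terms of $q$.

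For distinct $p,p'$ in one class, put $d_\nu=\|x^\nu-x'^\nu\|$. Then $h\le d_\emptyset\le2r$ and

$$d_\nu\le d_\emptyset+8|\nu|h\le(1+8|\nu|)\,d_\emptyset.$$

So $\beta^{-|\nu|}d_\nu$ attains its maximum over all words at some $\nu$ with $|\nu|<\ell$. For this word,

$$h\le d_\nu\le2r+8\ell h,\qquad d_{\nu l}\le\beta d_\nu\ \text{ for all } l.$$

Colour $\{p,p'\}$ by $\nu$ and $\lfloor\log_\beta(d_\nu/h)\rfloor$. The number of colours is bounded in terms of $q$.

Suppose that $k$ nodes of one class have all their pairs in one colour, with word $\nu$. The tuple $\mathbf x^\nu$ of their ancestors has distances in $[\varrho,\beta\varrho]$ for some $\varrho\ge h$. Each tuple $\mathbf x^{\nu l}$ then has diameter at most $\beta^2\varrho$. The ancestors $p^\nu$ share a level $j$, so (5) and (4) give

$$\varrho\le\sigma(\mathbf x^\nu)\le\frac1{100}\sum_{l=1}^{100}\sigma\big(\Phi_j(\mathbf x^{\nu l})\big)+2\tau h\le(\beta^{-1}+2\tau)\varrho<\varrho.$$

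This is impossible. Ramsey's theorem therefore bounds the size of each class, which proves the claim.

*Step 3: the global count.* By (5), every node $(x,j)$ satisfies

$$\|x-\Phi_j(x)\|\le4\theta h+\tau h\le6h=\tau r.$$

The proof of Theorem 7 used only (4), so it applies to $\Phi_j$. A maximal $r$-separated subset of the decisions on level $j$ thus has at most $\max\{1,(2D/r)^\alpha\}\le J^\alpha$ points. The balls of radius $r$ around them cover that level. Step 2 gives $|Q|\le C_0(J+1)J^\alpha$.

*Step 4: cost.* The parents of a candidate are within $\rho$-distance $8$ of one another. Since $16h\le2r$, Step 2 shows that at most $17C_0$ nodes are this close to a given node. The number of choices of parents and level is therefore at most a constant times $|Q|$. Each choice needs to be tested only once, at cost $O(|Q|nN)$.

Finally, $x\mapsto\operatorname{proj}_X(x-\mu L^{-2}G_y(x))$ is a contraction with factor $(1-\mu^2/L^2)^{1/2}$ and fixed point $\Phi(y)$. The stated number of steps reduces an initial error of at most $D$ to at most $\tau h$. $\blacksquare$

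## 4. Worst-Case Games

### 4.1 Games with Many Equilibria

In this section $n=m$. For block vectors we write $\langle x,y\rangle_N=\frac1N\sum_i\langle x_i,y_i\rangle$ and $\|x\|_N=\|x\|/\sqrt N$. In all our games, $X_i$ is the ball of some radius $R$ about the origin, so $D=2R\sqrt N$. Each agent has the single sample $0$, and

$$f_i(x,\xi_i)=\tfrac12\|x_i\|^2+\big\langle\xi_i,\ S_i(x_{-i})-x_i/N\big\rangle,\qquad \Xi_i=\mathbb R^m,\qquad\lambda_i=\frac1{2N}.\tag{6}$$

Here $G(x,\xi)=x-\xi/N$, so $\mu=L=1$ and $L_{x_i}=1/N$. Also $M_i(x,0)=NS_i(x_{-i})-x_i$, which gives

$$F(x)_i=(1+1/N)x_i-S_i(x_{-i}),\qquad \Phi(x)_i=\operatorname{proj}_{X_i}\big(S_i(x_{-i})-x_i/N\big).\tag{7}$$

**Lemma 9.** Let $T_i:(\mathbb R^m)^N\to\mathbb R^m$, $i\in\mathcal N$, satisfy

$$\|T_i(x)\|\le R,\qquad \|T_i(x)-T_i(y)\|\le\kappa\|x-y\|_N.$$

Let $\bar T_i$ be the convolution of $T_i$ with a smooth probability density supported in $\{\|x\|\le R\}$, and put $S_i(x_{-i})=\bar T_i(0,x_{-i})$. Then (6) has smooth costs, satisfies Assumptions 1 and 4, and has $\theta^2\le\kappa^2+1/N$. For $x\in X$,

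$$\|\Phi(x)-T(x)\|_N\le(2\kappa+1)R/\sqrt N.$$

Moreover, the costs near $x$ depend only on the values of $T$ within $\|\cdot\|_N$-distance $3R/\sqrt N$ of $x$. $\square$

*Proof:* The map $S_i$ is $\kappa/\sqrt N$-Lipschitz in $x_{-i}$. By the Cauchy–Schwarz inequality we may take $L_{\xi_i}^2=\kappa^2/N+1/N^2$, and (2) gives the bound on $\theta$. The value $S_i(x_{-i})$ is an average of values of $T_i$ at points within Euclidean distance $2R$ of $x$. The remaining claims follow from this fact, from (7), and from $T_i(x)\in X_i$. $\blacksquare$

**Remark 10.** The range $1<\theta<\theta_m$ already contains behaviour that strong monotonicity excludes. In (6), take $R=1$ and $S_i=\frac1{N-1}\sum_{j\ne i}Ax_j$ for a matrix $A$. Then $\theta^2=\frac N{N-1}\|A\|^2+\frac1N$.

For $A=(1+1/N)I$, every profile $(u,\dots,u)\in X$ is a DRNE. So the exponent in Theorem 7 cannot be smaller than $m$ when $q\theta_m>1$.

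For $m\ge2$, take $A=(1+1/N+\zeta)I+\zeta\Omega$ with $\zeta>0$, where $\Omega$ rotates one plane by a right angle and vanishes on its complement. Start all agents at the same unit vector in that plane. Projected gradient play with any common step size then stays on the unit circle. There $\Phi$ acts as a rotation by $\arctan(\zeta/(1+\zeta))$, so the residual never decreases. The gain tends to $1$ as $\zeta\to0$ and $N\to\infty$.

Both lower bounds use the same random codewords. Let $\mathcal V\subset\mathbb R^d$ consist of the $d+1$ unit vertices of a regular simplex centred at the origin. Distinct vertices have inner product $-1/d$. With $\theta_d=\sqrt{1+1/d}$, all real numbers $a_v$ therefore satisfy

$$\Big\|\sum_{v\in\mathcal V}a_vv\Big\|^2=\theta_d^2\sum_va_v^2-\frac1d\Big(\sum_va_v\Big)^2\le\theta_d^2\sum_va_v^2.\tag{8}$$

Given $\delta>0$, put $c_1=\delta^2/(d+1)^2$ and $B=\lceil e^{c_1N/5}\rceil$. Draw $v_{i,j}$ independently and uniformly from $\mathcal V$, for $i\in\mathcal N$ and $-1\le j\le B+1$. Let $V_j=(v_{i,j})_{i\in\mathcal N}$.

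A block vector $u$ with all $\|u_i\|\le d+1$ *detects* $j$ if

$$\Big|\frac1N\sum_{i\le i_0}\langle v_{i,j},u_i\rangle\Big|>\delta\quad\text{for some } i_0\le N.$$

If $u$ is independent of $V_j$, Hoeffding's inequality bounds the probability of this event by $2Ne^{-c_1N/2}$. Call the code *good* if no $V_l$ detects an index $j\ne l$. The code fails to be good with probability at most

$$\pi_N=2N(B+3)^2e^{-c_1N/2},\tag{9}$$

which tends to zero as $N\to\infty$.

**Theorem 11.** Let $m\ge1$ and $\vartheta>\theta_m$. There is $c_0>0$ such that, for all large $N$, some game satisfying Assumptions 1 and 4 with $\theta\le\vartheta$ has a $D/2$-separated set of at least $e^{c_0N}$ DRNE. $\square$

*Proof:* Take $d=m$, $R=1$, a small $\delta$ and a good code. For $j\ne l$,

$$\|V_j-V_l\|_N\ge\sqrt{2-2\delta},\qquad \|v_{i,j}-v_{i,l}\|\le\sqrt2\,\theta_m.$$

Set $T_i=v_{i,j}$ on the ball $\{\|x-V_j\|_N\le\delta\}$. On the union of these balls, $T_i$ has Lipschitz constant at most

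$$\kappa=\frac{\sqrt2\,\theta_m}{\sqrt{2-2\delta}-2\delta},$$

which is below $\vartheta$ for small $\delta$.

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant. Extend each $T_i$, project its values onto the unit ball, and apply Lemma 9.

For large $N$ we have $\theta\le\vartheta$, and $S_i=v_{i,j}$ at the profile $V_j/(1+1/N)$. By (7), $F$ vanishes at each of these $B+3$ profiles. Their mutual distances are at least $\sqrt N=D/2$. $\blacksquare$

### 4.2 Games Whose Equilibria Are Hard to Find

We now hide all equilibria at the end of a path through the codewords. Two difficulties affect the gain. If all agents move between codewords together, the intermediate points no longer form a nearly optimal code. If only a few agents move at a time, their blocks change too fast relative to $\|\cdot\|_N$. We move a few agents at a time, and let a common planar *clock* drive them. The clock is stored at a large scale, so dependence on it adds almost nothing to the gain. It occupies two of the $m$ coordinates.

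Let $m\ge2$ and $d=\max\{1,m-2\}$. We choose $\eta\in(0,1/(2d)]$ first, then $\delta$ small, then a scale $\Lambda\ge1$ large, and finally $N$ large. Constants in $O(\cdot)$ depend only on $d$ and $\eta$. Write $[a]_l^u$ for the projection of $a$ onto $[l,u]$, and put $e(t)=(\cos2\pi t,\sin2\pi t)^\top$.

**The path.** For $t=j+s$, with $j$ an integer and $s\in[0,1]$, define

$$\gamma_i(t)=(1-\omega_i(s))v_{i,j}+\omega_i(s)v_{i,j+1},\qquad \omega_i(s)=\Big[\frac{(1+\delta)s-i/N}{\delta}\Big]_0^1.$$

Call agent $i$ *settled* if $\omega_i(s)\in\{0,1\}$. The agents with $\omega_i(s)=1$ form an initial segment of $\mathcal N$, and those with $\omega_i(s)=0$ form a final segment. At most $2\delta N$ agents are unsettled. For a good code, splitting sums over these three groups gives

$$1-2\delta\le\|\gamma(t)\|_N^2\le1,\qquad |\langle\gamma(t),\gamma(t')\rangle_N|\le5\delta\quad\text{if } t-t'\in\mathbb Z\setminus\{0\}.\tag{10}$$

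**The weights.** A nonzero clock value $w=\|w\|e(s)$, with $s\in[0,1)$, selects the times

$$\mathcal T(w)=(s+\mathbb Z)\cap[-\tfrac14,B].$$

For $t\in\mathcal T(w)$ and a block vector $u$ with all $\|u_i\|\le d+1$, set

$$y_t=\langle\gamma(t),u\rangle_N,\qquad z_t=\big[(1+\eta)y_t-\eta\,b(t)\big]_0^{\chi(w,t)},$$

where

$$b(t)=\big[2t-\tfrac14\big]_{-\sqrt\delta}^{1/4},\qquad \chi(w,t)=\big[\min\{2\|w\|-1,\ 4t+1,\ 4(B-t)\}\big]_0^1.$$

These definitions imply

$$t\ge\tfrac14\ \text{ and }\ z_t>0\quad\Longrightarrow\quad y_t>\eta/8.\tag{11}$$

**The targets.** With the convention $\max\emptyset=0$, define

$$\Psi_i(w,u)=\sum_{v\in\mathcal V}\Big((1-\omega_i(s))\max_{t:\,v_{i,\lfloor t\rfloor}=v}z_t+\omega_i(s)\max_{t:\,v_{i,\lfloor t\rfloor+1}=v}z_t\Big)v$$

and

$$g(w,u)=e(0)+\sum_{t\in\mathcal T(w)}[16z_t-1]_0^1\,\big(e(\psi(t,z_t))-e(0)\big),$$

where $\psi(t,a)=(t-\frac14)_++(a-\frac12)_+$. For $0<\|w\|\le\frac12$, all weights vanish, so $\Psi=0$ and $g=e(0)$. We use the same values at $w=0$.

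Away from the ends of the path, a weight near $1$ turns the clock forward, and a weight near $\frac14$ turns it backward.

**Lemma 12.** Let the code be good. At most $k_0=1+128(d+1)^2/\eta^2$ weights are nonzero, and

$$\|\Psi_i(w,u)-\Psi_i(w,u')\|\le(1+\eta)^2\theta_d\,\|u-u'\|_N.$$

Moreover, $g$ and every $\Psi_i$ are Lipschitz with respect to $\|w-w'\|+\|u-u'\|_N$, with a constant $C_1$ depending only on $d,\eta,\delta$. $\square$

*Proof:* Suppose that $l\ge1$ times satisfy $y_t>\eta/8$. Summing over them and using (10) gives

$$l\eta/8<(d+1)\sqrt{l+5\delta l^2}.$$

For small $\delta$, this implies $l\le k_0-1$. At most one time lies below $\frac14$, so (11) proves the first claim.

The weights of $u$ and $u'$ are thus supported on at most $2k_0$ times. By (10), the Gram matrix of the corresponding vectors $\gamma(t)$ has norm at most $1+10k_0\delta\le(1+\eta)^2$. Hence

$$\sum_t|z_t-z'_t|^2\le(1+\eta)^4\|u-u'\|_N^2.$$

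Taking maxima over disjoint groups of coordinates is nonexpansive in the Euclidean norm. Applying (8) to the two terms of $\Psi_i$ proves the second claim.

For the last claim, it suffices to argue locally where $\|w\|\ge\frac12$. There each time $t$ moves with $w$ at speed at most $1/\pi$. The functions $\omega_i,\gamma_i,b,\chi,\psi,e$ have Lipschitz constants depending only on $\delta$. Times enter and leave $[-\frac14,B]$ with weight zero. The formula for $\Psi_i$ is continuous where $s$ passes from $1$ to $0$, because $\omega_i(1)=1$ and $\omega_i(0)=0$. Since at most $k_0$ weights are nonzero, the claim follows. $\blacksquare$

**Lemma 13.** Let the code be good. If $\|u-\Psi(w,u)\|_N\le\delta$ and $\|w-g(w,u)\|\le\delta$, then $z_t>0$ for some $t>B-\frac14$. $\square$

*Proof:* We have $\|w\|>\frac12$, since otherwise $g=e(0)$ is far from $w$. Let $t$ carry the largest weight $a$, and let $t'$ carry the largest weight $a'$ among the other times.

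We first bound $a'$. For a settled agent, put $\iota_i=\langle\gamma_i(t),\gamma_i(t')\rangle\in\{1,-1/d\}$. The inner product $\langle\gamma_i(t'),\Psi_i\rangle$ is at most $a$ if $\iota_i=1$, and at most $a'-a/d$ otherwise. In both cases,

$$\langle\gamma_i(t'),\Psi_i\rangle\le\iota_ia+\frac d{d+1}(1-\iota_i)a'.$$

Averaging over the agents and using (10) gives $y_{t'}\le\frac d{d+1}a'+O(\delta)$. If $a'>0$, then $a'\le(1+\eta)y_{t'}-\eta b(t')$. Since $\eta\le1/(2d)$, this yields

$$\frac{a'}{2(d+1)}\le-\eta\,b(t')+O(\delta).$$

Consequently,

$$a'=O(\sqrt\delta),\qquad\text{and}\qquad a'=0\ \text{ if } t'\ge\tfrac14.\tag{12}$$

In particular, only $t$ can contribute to the sum in $g$.

For every agent, $\|\Psi_i-a\gamma_i(t)\|\le d\,a'$. Hence $y_t=a+O(\delta+a')$, and the definition of $z_t$ gives

$$a>0\ \Longrightarrow\ a\ge b(t)-O(\delta+a'),\tag{13}$$

$$a<\chi(w,t)\ \Longrightarrow\ a\le b(t)+O(\delta+a').\tag{14}$$

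*Case 1: either $a=0$, or $a\le\frac12$ and $t\le\frac14$.* Then $g=e(0)$, so $\|w-e(0)\|\le\delta$. The set $\mathcal T(w)$ contains a time $t_0=O(\delta)$, and all its other elements exceed $\frac14$. If $a>0$, it follows that $t=t_0$. If $a=0$, we may choose $t=t_0$.

By (12), $a'=0$. Also $b(t)=-\sqrt\delta$ and $\chi(w,t)\ge1-O(\delta)>a$. Now (14) gives $0\le a\le-\sqrt\delta+O(\delta)$, which is false for small $\delta$.

*Case 2: either $a>\frac12$, or $a>0$ and $t>\frac14$.* By (13), $a\ge\frac18$, so $g=e(\psi(t,a))$. Since $w=\|w\|e(t)$, we have $\|w\|=1+O(\delta)$, and

$$\psi(t,a)-t=(a-\tfrac12)_+-\min\{t,\tfrac14\}$$

is within $O(\delta)$ of an integer. This number lies in $[-\frac14,\frac34]$, so it is $O(\delta)$. It would equal $-\frac14$ if $a\le\frac12$. Therefore

$$\tfrac12<a\le\tfrac34+O(\delta),\qquad t\ge-O(\delta).$$

Since $b(t)\le\frac14$, (14) forces $a=\chi(w,t)$. The first two terms in the minimum that defines $\chi$ are at least $1-O(\delta)$. Hence $4(B-t)=a<1$. $\blacksquare$

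A *query* at $x\in X$ returns the values and all derivatives of every $f_i$ at $(x,\xi_i)$, for all $\xi_i$. In particular, it reveals every inner maximizer at $x$.

**Theorem 14.** Let $m\ge1$ and $\vartheta>\bar\theta_m$. There are $c_0,\varepsilon_0>0$ such that the following holds for all large even $N$. For every randomized algorithm making at most $e^{c_0N}$ queries, there is a game with smooth costs that satisfies Assumptions 1 and 4, has $\mu=L=1$ and $\theta\le\vartheta$, and on which the algorithm returns an $\varepsilon_0D$-DRNE with probability less than $\frac12$. $\square$

*Proof:* First let $m\ge2$, so that $\theta_d=\bar\theta_m$. Choose $\eta$ with $\kappa=(1+\eta)^3\theta_d<\vartheta$.

*Step 1: the game.* For $m\ge3$, let $\Gamma_i=I_2$. For $m=2$, let $\Gamma_i=\sqrt2\,e(i/N)^\top$. In both cases, $\|\Gamma_i\|\le\theta_d$ and $\frac1N\sum_i\Gamma_i^\top\Gamma_i=I_2$.

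Split $x_i=(x_i',x_i'')$ with $x_i''\in\mathbb R^d$. Let $u_i$ be the projection of $x_i''$ onto the ball of radius $d+1$, which contains the range of $\Psi_i$. Let $w$ be the projection of $\frac1{\Lambda N}\sum_i\Gamma_i^\top x_i'$ onto the disc $W$ of radius $1+2k_0$. Define

$$T_i(x)=\Big(\Lambda\Gamma_i\big(w+\Lambda^{-2}(g(w,u)-w)\big),\ \Psi_i(w,u)\Big).$$

Suppose that the code is good. Then $W$ contains the range of $g$. If two profiles differ by $\Delta x$, the corresponding differences in $w$ and $u$ satisfy

$$\Lambda^2\|\Delta w\|^2+\|\Delta u\|_N^2\le\|\Delta x\|_N^2.$$

By Lemma 12, the two components of $T_i$ change by at most

$$\theta_d\Lambda\|\Delta w\|+\frac{C_2}\Lambda\|\Delta x\|_N\qquad\text{and}\qquad(1+\eta)^2\theta_d\|\Delta u\|_N+\frac{C_2}\Lambda\|\Delta x\|_N,$$

where $C_2$ depends only on $C_1$. The components are orthogonal. So for a large $\Lambda$, independent of $N$, each $T_i$ is $\kappa$-Lipschitz with respect to $\|\cdot\|_N$. It is also bounded by some $R$ independent of $N$. Lemma 9 gives a game with $\theta\le\vartheta$ for large $N$.

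*Step 2: its approximate equilibria.* Put $\varepsilon_0=\delta/(4\Lambda R)$. By Lemma 9, for large $N$, every $\varepsilon_0D$-DRNE satisfies $\|x-T(x)\|_N\le\delta/\Lambda$. Since projections are nonexpansive, $\|u-\Psi\|_N\le\delta$.

The clock value of the profile $T(x)$ is $w+\Lambda^{-2}(g-w)\in W$, and it is within $\delta/\Lambda^2$ of $w$. Hence $\|w-g\|\le\delta$. By Lemma 13, some time $t>B-\frac14$ has positive weight.

*Step 3: each query reveals at most one more codeword.* Let $l\ge1$, and let $T^{(l)}$ be obtained from $T$ by setting $z_t=0$ for all $t\ge l+1$. This map depends only on the $V_j$ with $j\le l+1$.

Suppose that the vector $u$ of a profile $x$ detects no index $j>l$. Splitting the agents into the three groups used for (10) gives $y_t=O(\delta)$ for all $t\ge l+1$. The same holds at every profile within $\|\cdot\|_N$-distance $\delta$ of $x$. By (11), $T=T^{(l)}$ on that ball. By the last claim of Lemma 9, for large $N$, the answer at $x$ can be computed from $T^{(l)}$.

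Consider an algorithm with at most $B-3$ queries, and count its output as one further query. Draw the code at random. Simulate the algorithm by answering its $l$-th query with the costs (6) built from $T^{(l)}$. In this simulation, the $l$-th query is independent of all $V_j$ with $j>l$.

By a union bound as in (9), the following event has probability at least $1-2\pi_N$: the code is good, and for every $l$ the $l$-th query detects no $j>l$. On this event, induction on $l$ shows that the simulation coincides with the true run. The output then has $z_t=0$ for all $t\ge B-1$. By Step 2, it is not an $\varepsilon_0D$-DRNE. Averaging gives a good code on which the algorithm succeeds with probability at most $2\pi_N<\frac12$.

*Step 4: scalar uncertainty.* For $m=1$, take the map built above for $m=2$ and $N/2$ agents, and treat each scalar coordinate as an agent. Since $\|\cdot\|_{N/2}=\sqrt2\,\|\cdot\|_N$, the constant $\kappa$ in Lemma 9 is multiplied by $\sqrt2$. It can therefore be made arbitrarily close to $2=\bar\theta_1$. Steps 2 and 3 apply with smaller $\varepsilon_0$ and $c_0$. $\blacksquare$

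## 5. Conclusion

A Wasserstein-penalized game does not become intractable as soon as it loses monotonicity. For gains below $\sqrt{1+1/m}$, both the size of its equilibrium set and the oracle cost of approximating an equilibrium are bounded independently of the number of agents. This threshold is exact for the number of equilibria. For computation, the threshold lies between $\theta_m$ and $\bar\theta_m$, and so equals $1+\frac1{2m}+O(m^{-2})$. Its exact value for each fixed $m$ remains open. So do the best exponent $\alpha$ and the existence of a practical decentralized method that covers the same range.

## References

Alizadeh, Z., Farsi, A., and Jalilzadeh, A. (2025). Distributionally robust Nash equilibria via variational inequalities. arXiv:2510.17024.

Ayerbe Toledano, J.M., Domínguez Benavides, T., and López Acedo, G. (1997). *Measures of Noncompactness in Metric Fixed Point Theory*. Birkhäuser.

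Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *Proc. STOC*.

Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Darbo, G. (1955). Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova*, 24.

Diakonikolas, J. (2025). Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698.

Eaves, B.C. (1972). Homotopies for computation of fixed points. *Mathematical Programming*, 3.

Facchinei, F. and Pang, J.S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Graham, R.L., Rothschild, B.L., and Spencer, J.H. (1990). *Ramsey Theory*, 2nd ed. Wiley.

Hirsch, M.D., Papadimitriou, C.H., and Vavasis, S.A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5.

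Jung, H. (1901). Ueber die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 123.

Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22.

Lim, T. and McCann, R.J. (2021). Isodiametry, variance, and regular simplices from particle interactions. *Arch. Ration. Mech. Anal.*, 241.

Pantazis, G., Franci, B., and Grammatico, S. (2023). On data-driven Wasserstein distributionally robust Nash equilibrium problems with heterogeneous uncertainty. arXiv:2312.03573.

Pantazis, G., Rahimi Baghbadorani, R., and Grammatico, S. (2024). Nash equilibrium seeking for a class of quadratic-bilinear Wasserstein distributionally robust games. arXiv:2411.09636.

Plotkin, M. (1960). Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6.

Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *Proc. FOCS*.

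Silwal, S., Woodruff, D.P., and Zhang, Q. (2025). Beyond worst-case dimensionality reduction for sparse vectors. *Proc. ICLR*.

Sinha, A., Namkoong, H., Volpi, R., and Duchi, J. (2017). Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.

Velasevic, B., Lanzetti, N., and Mazumdar, E. (2026). Strategically robust multi-agent control. arXiv:2611.16388.

Wang, Z., Pantazis, G., Grammatico, S., Zavlanos, M.M., and Johansson, K.H. (2025). Wasserstein distributionally robust Nash equilibrium seeking with heterogeneous data: A Lagrangian approach. arXiv:2511.14048.

Wang, Z., Shen, Y., Zavlanos, M.M., and Johansson, K.H. (2024). Learning of Nash equilibria in risk-averse games. *Proc. American Control Conference*. arXiv:2403.10399.
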